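# Larger Step Sizes and Sharp Parameter Bounds for the Relaxed Inertial Forward–Backward–Half-Forward Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the relaxed inertial forward–backward–half-forward method, with convergent parameter sequences, for the sum of a maximal monotone, a monotone $L$-Lipschitz and a $\beta$-cocoercive operator. Existing analyses of this problem class need a step size below $\hat\chi=4\beta/(1+4\beta L)$. We prove that, with enough under-relaxation, weak convergence persists beyond $\hat\chi$ for all $\beta$ and $L$. The guaranteed gain is numerically small, but it has the correct order: the supremum $\gamma^*$ of the admissible step sizes satisfies $1-\gamma^*/(4\beta)\asymp(\beta L)^3$ as $\beta L\to0$, whereas $1-\hat\chi/(4\beta)\asymp\beta L$. When the Lipschitz operator is linear, under-relaxation permits every step size with $\gamma/(4\beta)+(\gamma L)^3<1$, and we find the exact relaxation threshold for all $\gamma\le\hat\chi$. For general operators, the same threshold is shown to be exact on the classical step-size range.

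**Keywords:** forward–backward–half-forward splitting; step size; inertia; relaxation; sharp bounds

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We are concerned with the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in Ax+Bx+Cx. \tag{1}$$

Here $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, $C:\mathcal H\to\mathcal H$ is $\beta$-cocoercive, $L,\beta>0$, and a solution is assumed to exist.

Building on Tseng's method [1], Briceño-Arias and Davis [2] solved (1) by the forward–backward–half-forward (FBHF) method, with step sizes below

$$\chi=\frac{4\beta}{1+\sqrt{1+16\beta^2L^2}}.$$

Giselsson [3] interpreted FBHF as a relaxed projection onto a separating half-space. His framework includes the under-relaxed method and allows step sizes below

$$\hat\chi=\frac{4\beta}{1+4\beta L}>\chi .$$

To our knowledge, this is the largest range available for general $B$. For $\gamma\ge\hat\chi$, the half-space need no longer separate the current point from the solutions.

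Inertia was brought to monotone inclusions by Alvarez and Attouch [4]. It was combined with relaxation for forward–backward splitting in [5] and for Tseng's method in [6]. Zong, Tang and Zhang [7] proposed the relaxed inertial FBHF (RIFBHF) method. Let $\gamma,\alpha,\lambda$ denote the limits of its step sizes, inertial parameters and relaxation parameters. Their Theorem 1 gives weak convergence for nondecreasing inertia, $\gamma<\chi$ and

$$\lambda<\frac{2(1+\gamma L)-\chi/(2\beta)}{(1+\gamma L)^2}\cdot\frac{(1-\alpha)^2}{2\alpha^2-\alpha+1}.$$

Still for $\gamma<\chi$, a theorem of Maulén, Roldán and Vega [8, Theorem 3.6] yields the weaker condition

$$\lambda<\Lambda:=\frac{2-\gamma/(2\beta)}{1+\gamma^2L^2}\cdot\frac{(1-\alpha)^2}{2\alpha^2-\alpha+1}. \tag{2}$$

These authors also treat certain decreasing inertial sequences and discuss inertia under the hypotheses of [3].

The aim of this paper is to pass the bound $\hat\chi$ and to show how far one can go. The parameter sequences are assumed to converge, but need not be monotone. We prove the following.

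- For all $\beta$, $L$ and $\alpha\in[0,1)$, RIFBHF with small enough $\lambda$ converges on a step-size interval that extends strictly beyond $\hat\chi$. Nothing further is assumed of the operators (Theorem 1).
- The step-size condition obtained in this way is sharp up to absolute constants (Corollary 2).
- If $B$ is linear, then (2) suffices for all $\gamma\le\hat\chi$, and small enough $\lambda$ suffices whenever $\gamma/(4\beta)+(\gamma L)^3<1$ (Theorem 2).
- The method can diverge for every $\lambda>\Lambda$. Hence $\Lambda$ is the exact threshold for $\gamma\le\chi$, and for $\gamma\le\hat\chi$ when $B$ is linear (Corollary 1).

The proof of Theorem 1 compares the trajectory with delayed copies of itself, as well as with a solution. Using monotonicity across time shifts is a classical idea in control theory [9].

Section 2 contains three lemmas, and Section 3 gives the convergence analysis. Section 4 presents the divergent examples. Section 5 treats composite inclusions, and Section 6 concludes.

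## 2. Preliminaries

We use the notation of [10]. In particular, $J_{\gamma A}=(Id+\gamma A)^{-1}$. For a bounded, self-adjoint, positive operator $P$ we write $\|x\|_P^2=\langle Px,x\rangle$. The operator $A+B+C$ is maximal monotone, so its graph is sequentially closed in the weak–strong topology [10, Corollary 25.5 and Proposition 20.38].

**Lemma 1** (Opial [10, Lemma 2.47]). *Let $Z\subset\mathcal H$ be nonempty. Suppose that $\|\xi_k-z\|$ converges for each $z\in Z$ and that all weak sequential cluster points of $\{\xi_k\}$ lie in $Z$. Then $\{\xi_k\}$ converges weakly to a point of $Z$.*

The next lemma shows that a monotone Lipschitz operator is almost affine along a chord on which its monotonicity inequality is almost tight. Its proof uses the identity behind the transportation formula of [11].

**Lemma 2.** *Let $G:\mathcal H\to\mathcal H$ be monotone and $\ell$-Lipschitz, with $\ell>0$. For $x,x',y\in\mathcal H$ and $t\in[0,1]$, put $m=\langle Gx-Gx',x-x'\rangle$ and $e=\|y-(1-t)x-tx'\|$. Then*

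(i) $\|Gy-(1-t)Gx-tGx'\|\le\ell e+\sqrt{\ell m}$;

(ii) $(1-t)\langle Gy-Gx,y-x\rangle\le\big(\sqrt\ell\,e+\tfrac12\sqrt m\big)^2$.

**Proof.** Let $\bar x=(1-t)x+tx'$ and $\bar g=(1-t)Gx+tGx'$. For every $z$,

$$(1-t)\langle Gz-Gx,z-x\rangle+t\langle Gz-Gx',z-x'\rangle=\langle Gz-\bar g,z-\bar x\rangle+t(1-t)m. \tag{3}$$

Put $f=G\bar x-\bar g$ and $z=\bar x-f/(2\ell)$. The left side of (3) is nonnegative, and the right side is at most $-\|f\|^2/(4\ell)+m/4$. Thus $\|f\|\le\sqrt{\ell m}$, which gives (i). For (ii), take $z=y$ in (3), drop the second term on the left, and use (i). □

**Lemma 3.** *Let $G$ be linear with $\|G\|\le\ell$, and let $S=(G+G^*)/2$. For $u\in\mathcal H$, $b=Gu$ and $d=u-b$,*

$$\ell\big(\ell^2\|u\|^2-\|b\|^2\big)-(1-\ell)^2\langle Su,u\rangle+2(1-\ell)\langle Su,d\rangle-\frac{1-\ell^2}{1+\ell^2}\langle Sd,d\rangle\ge0. \tag{4}$$

**Proof.** Put $y=\ell(1+\ell)u+(1-\ell)b$ and $y'=(1+\ell)b-\ell(1-\ell)u$. Then
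$$\|y\|^2+\|y'\|^2=2(1+\ell^2)(\ell^2\|u\|^2+\|b\|^2).$$
Since $\langle Gb,u\rangle=2\langle Su,b\rangle-\|b\|^2$, we also have

$$\langle Gy,y'\rangle=2\ell(1+\ell^2)\|b\|^2+(1-\ell^2)\big(\langle Sb,b\rangle-\ell^2\langle Su,u\rangle\big)-2\ell(1-\ell)^2\langle Su,b\rangle .$$

Substitute $b=u-d$ in the terms containing $S$. The left side of (4), multiplied by $2(1+\ell^2)$, is then seen to equal $\ell(\|y\|^2+\|y'\|^2)-2\langle Gy,y'\rangle$. This is nonnegative because $\|G\|\le\ell$. □

## 3. The RIFBHF Algorithm with Larger Step Sizes

Given $z_0,z_1\in\mathcal H$, the method of [7] computes, for $k\ge1$,

$$\begin{cases}w_k=z_k+\alpha_k(z_k-z_{k-1}),\\ x_k=J_{\gamma_kA}\big(w_k-\gamma_k(B+C)w_k\big),\\ t_k=x_k+\gamma_k(Bw_k-Bx_k),\\ z_{k+1}=(1-\lambda_k)w_k+\lambda_kt_k.\end{cases} \tag{5}$$

Throughout, $\gamma_k>0$, $\lambda_k\ge0$, $\alpha_k\ge0$, and

$$\gamma_k\to\gamma>0,\qquad\lambda_k\to\lambda>0,\qquad\alpha_k\to\alpha\in[0,1). \tag{6}$$

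The results are stated in terms of

$$\kappa=\frac{\gamma}{4\beta},\quad\ell=\gamma L,\quad\theta=\frac{\lambda(2\alpha^2-\alpha+1)}{2(1-\alpha)^2},\quad\rho=1-2\theta,\quad\mu=1-\kappa-\theta(1+\ell^2). \tag{7}$$

In this notation, (2) reads $\mu>0$. The inequalities $\gamma\le\chi$ and $\gamma\le\hat\chi$ read $2\kappa+\ell^2\le1$ and $\kappa+\ell\le1$, respectively.

Fix a solution $z^*$, let $G=\gamma B$, and set

$$u_k=w_k-x_k,\quad d_k=w_k-t_k,\quad b_k=Gw_k-Gx_k,\quad s_k=z_k-z_{k-1},\quad v_k=2\beta(Cw_k-Cz^*).$$

By (5),

$$d_k=u_k-\frac{\gamma_k}{\gamma}b_k,\qquad\frac{d_k}{\gamma_k}-Bx_k-Cw_k\in Ax_k,\qquad s_{k+1}=\alpha_ks_k-\lambda_kd_k. \tag{8}$$

To handle the inertia we use the weights of Attouch and Cabot [12], namely $q_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots$. They satisfy $q_k=1+\alpha_kq_{k+1}$ and $q_k\to1/(1-\alpha)$. Put
$$\xi_k=z_k+(q_k-1)s_k,\qquad h_k=q_{k+1}\lambda_k,\qquad \nu_k=\alpha_k(q_{k+1}-1).$$
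Then

$$\xi_{k+1}=\xi_k-h_kd_k,\qquad\xi_k=w_k+\nu_ks_k. \tag{9}$$

Moreover, $h_k\to h:=\lambda/(1-\alpha)$, $\nu_k\to\nu:=\alpha^2/(1-\alpha)$, and $h(1+2\nu)=2\theta$.

**Proposition 1.** *Let $U_N=1+\sum_{k\le N}\|u_k\|^2$.*

(i) *The sums $\sum_{k\le N}\|d_k\|^2$ and $\sum_{k\le N}\|s_k\|^2$ are $O(U_N)$.*

(ii) *For any $j,k\ge1$, with the notation $\tilde f=f_k-f_j$,*
$$\|\tilde v\|^2\le2\langle\tilde v,\tilde w\rangle,\qquad\Big\langle\frac{d_k}{\gamma_k}-\frac{d_j}{\gamma_j},\tilde x\Big\rangle\ge\langle Bx_k-Bx_j,\tilde x\rangle+\frac{\|\tilde u-\tilde v\|^2-\|\tilde u\|^2}{4\beta}. \tag{10}$$
*In addition,*
$$\langle d_k,w_k-z^*\rangle\ge\langle d_k,u_k\rangle+\frac{\gamma_k}{4\beta}\big(\|u_k-v_k\|^2-\|u_k\|^2\big)+\gamma_k\langle Bx_k-Bz^*,x_k-z^*\rangle. \tag{11}$$

(iii) *For every bounded, self-adjoint, positive $P$,*
$$\|\xi_{k+1}-z^*\|_P^2=\|\xi_k-z^*\|_P^2-2h_k\langle Pd_k,w_k-z^*\rangle-2h_k\nu_k\langle Pd_k,s_k\rangle+h_k^2\|d_k\|_P^2. \tag{12}$$

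**Proof.** (i) We have $\|d_k\|\le(1+\gamma_kL)\|u_k\|$. Choose $\bar\alpha\in(\alpha,1)$. For large $k$, (8) gives $\|s_{k+1}\|^2\le\bar\alpha\|s_k\|^2+\lambda_k^2\|d_k\|^2/(1-\bar\alpha)$. Now sum over $k$.

(ii) The first inequality is the cocoercivity of $C$. It implies
$$\langle Cw_k-Cw_j,\tilde x\rangle=\frac{\langle\tilde v,\tilde w-\tilde u\rangle}{2\beta}\ge\frac{\|\tilde u-\tilde v\|^2-\|\tilde u\|^2}{4\beta}.$$
The second inequality now follows from (8) and the monotonicity of $A$. The same argument with $(z^*,z^*,0)$ in place of $(w_j,x_j,d_j)$ gives (11).

(iii) Expand the square using (9). □

**Proposition 2.** *If $\sum_k\|u_k\|^2<\infty$, then $\{z_k\}$ converges weakly to a solution of (1).*

**Proof.** By Proposition 1(i), $\{d_k\}$ and $\{s_k\}$ are square summable. By (11) and (12), $\|\xi_{k+1}-z^*\|^2-\|\xi_k-z^*\|^2$ is bounded above by a summable sequence. Hence $\|\xi_k-z^*\|$ converges for every solution $z^*$. Also $\xi_k-z_k\to0$ and $\xi_k-x_k\to0$. The vectors $d_k/\gamma_k+Cx_k-Cw_k$ belong to $(A+B+C)x_k$ and tend to $0$. So every weak sequential cluster point of $\{\xi_k\}$ is a solution, and Lemma 1 applies. □

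It remains to exclude the case $U_N\to\infty$. In that case we average along the trajectory, as follows. Fix a Banach limit $\operatorname{LIM}$. For real sequences with $\sum_{k\le N}|a_k|=O(U_N)$, define

$$\mathbb M(a_k)=\operatorname*{LIM}_N\ \frac1{U_N}\sum_{k\le N}a_k .$$

This functional is linear and positive, and it is unaffected by changing finitely many terms. Let $\mathcal X$ be the space of sequences $f$ in $\mathcal H$ with $\sum_{k\le N}\|f_k\|^2=O(U_N)$. On $\mathcal X$ we use the semi-inner product and seminorm

$$[f,g]=\mathbb M(\langle f_k,g_k\rangle),\qquad|f|=[f,f]^{1/2},$$

and we write $f\simeq g$ when $|f-g|=0$. If $c_k\to c$ in $\mathbb R$, then $(c_kf_k)\simeq cf$. We have $u,b,d,s\in\mathcal X$ and

$$|u|=1,\qquad|b|\le\ell,\qquad d\simeq u-b,\qquad p:=[b,u]\in[0,\ell].$$

Let $R$ be the delay operator, given by $(Rf)_1=0$ and $(Rf)_k=f_{k-1}$, and let $D=Id-R$. Young's convolution inequality, applied for each $N$, gives $|\sum_{j\ge0}c_jR^jf|\le(\sum_j|c_j|)\,|f|$. Thus $R$ is nonexpansive on $\mathcal X$, and so are

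$$V=(1-\alpha)\sum_{j\ge0}\alpha^jR^{j+1}\qquad\text{and}\qquad W=(1-\alpha)R+\alpha V=R-\nu VD.$$

All these operators commute. From (8) and $w_k-w_{k-1}=-\lambda_{k-1}d_{k-1}+\alpha_ks_k$ we obtain $Dw\in\mathcal X$ and

$$s\simeq-hVd,\qquad Dw\simeq-hWd. \tag{13}$$

**Proposition 3.** *Suppose that $U_N\to\infty$.*

(i) *Let $P$ be bounded, self-adjoint and positive. If $a_k\le\langle Pd_k,w_k-z^*\rangle$ and $\sum_{k\le N}|a_k|=O(U_N)$, then $\mathbb M(a_k)\le\theta[Pd,d]$.*

(ii) *We have $v\in\mathcal X$ and*
$$\mu+\kappa|u-v|^2\le\rho p. \tag{14}$$

**Proof.** (i) Sum (12), discard $\|\xi_{N+1}-z^*\|_P^2$, divide by $U_N$, and use (13). This gives
$$2h\,\mathbb M(a_k)\le h^2[Pd,d]+2h^2\nu[P^{1/2}d,VP^{1/2}d]\le2h\theta[Pd,d].$$

(ii) The same summation with $P=Id$, together with (11), shows that $\sum_{k\le N}h_k\gamma_k\|u_k-v_k\|^2=O(U_N)$. Hence $v\in\mathcal X$. Now (i) and (11) yield
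$$1-p-\kappa+\kappa|u-v|^2\le\theta|d|^2\le\theta(1-2p+\ell^2),$$
which is (14). □

If one knows only that $p\le\ell$, then (14) cannot give a contradiction for $\hat\chi\le\gamma<1/L$. The following estimate is the main new step.

**Proposition 4.** *Suppose that $U_N\to\infty$, $\ell<1$, $\rho>0$ and $\mu>0$. Then, with $K=14000$,*

$$p\le\frac{K\ell}{\rho^2}\left(|u-v|^2+\frac{2\ell(\ell-p)}{(1-\ell)^2}\right). \tag{15}$$

**Proof.** Put

$$\varepsilon=(1-\ell)h,\qquad r=\frac d{1-\ell}-v,\qquad E=\frac1\rho\Big(|u-v|+\frac{|\ell u-b|}{1-\ell}\Big).$$

Then $|u-v|\le E$, $|r|\le\rho E\le E$, and $\varepsilon(1+2\nu)\le2\theta<1$. By (13), $Dw\simeq-\varepsilon W(v+r)$.

*Step 1: $v$ varies slowly.* Since $|Rv|\le|v|$, we have $-2[Dv,Rv]=|Dv|^2+|Rv|^2-|v|^2\le|Dv|^2$. The first inequality in (10) therefore gives

$$\begin{aligned}|Dv|^2\le2[Dv,Dw]&=-2\varepsilon[Dv,Rv-\nu VDv+Wr]\\&\le\varepsilon(1+2\nu)|Dv|^2+2\varepsilon|Dv|\,|r|.\end{aligned}$$

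Hence $\rho|Dv|\le2\varepsilon|r|$, and so $|Dv|\le2\varepsilon E$.

*Step 2: the trajectory stays near its chords.* We have $R^jw-w\simeq\varepsilon\sum_{i=0}^{j-1}R^iW(v+r)$ and $|R^iWv-v|\le(i+1+\nu)|Dv|$. With Step 1, this gives

$$|R^jw-w-j\varepsilon v|\le j\varepsilon(j\varepsilon+2)E,\qquad|R^ju-v|\le(1+2j\varepsilon)E. \tag{16}$$

Let $n=\lceil1/\varepsilon\rceil$, $\tau=n\varepsilon\in[1,2)$ and $\vartheta=1/(2\tau)\le1/2$. For $t\in[0,1]$ define the sequence $y^t=(1-t)x+tR^{2n}x$. Since $x=w-u$, (16) yields

$$\begin{aligned}|x-w+v|&\le E,&|R^nx-w-(\tau-1)v|&\le13E,\\|R^nw-w-\tau v|&\le8E,&|R^{2n}x-w-(2\tau-1)v|&\le33E.\end{aligned}$$

Thus $|y^t-w-(2\tau t-1)v|\le(1+32t)E$, and consequently

$$|w-y^{\vartheta}|\le17E,\qquad|R^nx-y^{1/2}|\le30E,\qquad|R^nw-y^{1/2+\vartheta}|\le41E. \tag{17}$$

*Step 3: $b$ varies slowly.* Put $\Delta=Id-R^{2n}$ and
$$m_k=\langle Gx_k-Gx_{k-2n},x_k-x_{k-2n}\rangle\quad(k>2n).$$
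Since $\Delta x\in\mathcal X$, the number $M=\mathbb M(m_k)\ge0$ is well defined.

Apply Lemma 2(i) on the chord from $x_k$ to $x_{k-2n}$ to the points $w_k$, $x_{k-n}$ and $w_{k-n}$, with $t=\vartheta$, $1/2$ and $1/2+\vartheta$, respectively. The interpolated values cancel in
$$b_k-b_{k-n}=Gw_k-Gx_k-Gw_{k-n}+Gx_{k-n}.$$
By (17) and Minkowski's inequality, $|b-R^nb|\le88\ell E+3\sqrt{\ell M}$. Therefore

$$|\Delta b|\le176\ell E+6\sqrt{\ell M}. \tag{18}$$

*Step 4: $M$ is small.* By (9), $\Delta\xi\in\mathcal X$ and $\Delta\xi\simeq R(\Delta\xi-h\Delta d)$. Hence $|\Delta\xi|\le|\Delta\xi-h\Delta d|$, which means that $[\Delta d,\Delta\xi]\le\frac h2|\Delta d|^2$. By (9) and (13), $\Delta w\simeq\Delta\xi+h\nu V\Delta d$. It follows that $[\Delta d,\Delta w]\le\theta|\Delta d|^2$.

Multiply the second inequality in (10), with $j=k-2n$, by $\gamma$ and apply $\mathbb M$. Since $\mu>0$ implies $\kappa\le1-\theta$, we obtain

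$$\begin{aligned}M&\le[\Delta d,\Delta w-\Delta u]+\kappa|\Delta u|^2\\&\le\theta|\Delta d|^2-[\Delta d,\Delta u]+(1-\theta)|\Delta u|^2\\&=[\Delta b,(1-\theta)\Delta u-\theta\Delta d].\end{aligned}$$

Step 1 gives $|\Delta v|\le8E$, so $|\Delta u|\le10E$ and $|\Delta d|\le10E$. By (18),
$$M\le1760\,\ell E^2+60E\sqrt{\ell M}.$$
Solving this quadratic inequality gives $\sqrt M\le82\sqrt\ell\,E$.

*Step 5: conclusion.* Apply Lemma 2(ii) on the same chord, with $y=w_k$ and $t=\vartheta$, and take means. By (17),

$$p\le2\big(17\sqrt\ell\,E+\tfrac12\sqrt M\big)^2\le7000\,\ell E^2.$$

Finally, $|\ell u-b|^2\le2\ell(\ell-p)$. So $E^2$ is at most $2\rho^{-2}$ times the bracket in (15). □

We can now prove the main result.

**Theorem 1.** *Consider problem (1). Assume (6), $\gamma L<1$ and $\mu>0$. If $\rho>0$, assume in addition that*

$$\mu>(1-\delta)\rho\ell,\qquad\text{where}\quad\delta=\min\left\{\frac{\kappa\rho}{K\ell},\ \Big(1+\frac{2K\ell^2}{\rho^2(1-\ell)^2}\Big)^{-1}\right\}\in(0,1) \tag{19}$$

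*and $K=14000$. Then $\sum_k\|w_k-x_k\|^2<\infty$, and the sequence $\{z_k\}$ generated by (5) converges weakly to a solution of (1).*

*In particular, there is $\gamma_0>\hat\chi$, depending only on $\beta$ and $L$, such that these conclusions hold for every $\gamma<\gamma_0$, every $\alpha\in[0,1)$ and all sufficiently small $\lambda>0$.*

**Proof.** By Proposition 2, it suffices to derive a contradiction from $U_N\to\infty$. If $\rho\le0$, then (14) contradicts $\mu>0$. If $\rho>0$, then (15) and the choice of $\delta$ give

$$\delta\rho p\le\kappa|u-v|^2+(1-\delta)\rho(\ell-p).$$

Equivalently, $\rho p\le\kappa|u-v|^2+(1-\delta)\rho\ell$. By (14), $\mu\le(1-\delta)\rho\ell$, contrary to (19).

For the last assertion, let $\delta_0$ be the value of $\delta$ at $\rho=1$. By continuity, the hypotheses hold for all small $\lambda$ as soon as

$$\ell<1\qquad\text{and}\qquad1-\kappa>(1-\delta_0)\ell. \tag{20}$$

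This is an open condition on $\gamma$, and it holds on $(0,\hat\chi]$ because $\delta_0>0$. □

**Remark 1** (Comparison with earlier conditions). If $\gamma\le\chi$ and $\rho>0$, then $\mu\ge\rho(1+\ell^2)/2>\rho\ell$, so (19) is automatic. On this range Theorem 1 requires only (2), as in [8].

Theorem 1 also contains [7, Theorem 1]. Indeed, the hypothesis there implies $\theta<(1-\kappa+\ell)/(1+\ell^2+2\ell)$, and for $\gamma\le\chi$ this fraction lies between $1/2$ and $(1-\kappa)/(1+\ell^2)$.

With $\delta$ replaced by $0$, the hypotheses become

$$\theta<\min\Big\{\frac{1-\kappa}{1+\ell^2},\ \frac{1-\kappa-\ell}{(1-\ell)^2}\Big\}.$$

For $\alpha=0$, this is what [3, Algorithm 3.3] gives in the worst case over $B$. The new content of Theorem 1 is that $\delta>0$, and that $1-\delta=O(\ell^2)$ as $\ell\to0$ with $\kappa$ and $\rho$ bounded away from zero.

When $B$ is linear, a change of metric in the analysis gives much better constants. The algorithm itself is unchanged.

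**Theorem 2.** *Consider problem (1) with $B$ linear. Assume (6) and one of the following:*

(i) *$\gamma\le\hat\chi$ and $\mu>0$;*

(ii) *$\mu>(1+2\theta)\ell^3$;*

(iii) *$B^*=-B$ and $\mu>0$.*

*Then the conclusions of Theorem 1 hold. Condition (ii) is satisfied for all small $\lambda$ whenever $\gamma/(4\beta)+(\gamma L)^3<1$.*

**Proof.** Suppose that $U_N\to\infty$. In case (iii) we have $p=0$, so (14) is a contradiction.

For the other cases, let $S=(G+G^*)/2$, $\eta\ge0$ and $P=Id+2\eta S$. Since $S$ is positive,

$$\frac{\gamma_k}\gamma\|x_k-z^*\|_S^2+2\eta\langle Sd_k,x_k-z^*\rangle\ge-\frac{\gamma}{\gamma_k}\eta^2\|d_k\|_S^2 .$$

Add $2\eta\langle Sd_k,w_k-z^*\rangle$ to both sides of (11), use this bound, and apply Proposition 3(i). The result is

$$1-\kappa-[Su,u]+2\eta[Su,d]-\eta^2[Sd,d]\le\theta\big(|d|^2+2\eta[Sd,d]\big). \tag{21}$$

(i) By Remark 1 we may assume $\gamma>\chi$. Then $\theta_0=(1-\kappa)/(1+\ell^2)$ lies in $[\ell/(1+\ell^2),1/2)$. Since $\theta<\theta_0$ and $|d|\ge1-\ell>0$, inequality (21) is strict with $\theta_0$ in place of $\theta$. It then reads

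$$\theta_0(\ell^2-|b|^2)-(1-2\theta_0)[Su,u]+2\eta[Su,d]-\eta(\eta+2\theta_0)[Sd,d]<0. \tag{22}$$

Choose $\eta=(1-2\theta_0)/(1-\ell)$. The bound $\theta_0\ge\ell/(1+\ell^2)$ gives

$$\theta_0\ge\frac{\eta\ell}{1-\ell},\qquad\eta+2\theta_0=\frac{1-2\theta_0\ell}{1-\ell}\le\frac{1+\ell}{1+\ell^2}.$$

So the left side of (22) is at least $\eta/(1-\ell)$ times the mean of the left side of (4), evaluated at $u_k$. This contradicts Lemma 3.

(ii) Take $\eta=1$. The left side of (21) equals $1-\kappa-[Sb,b]$. Since $2[Su,b]=|b|^2+[Gb,u]\ge|b|^2-\ell|b|$,

$$|d|^2+2[Sd,d]=1+|b|^2-4[Su,b]+2[Sb,b]\le1+\ell^2+2[Sb,b].$$

Thus $\mu\le(1+2\theta)[Sb,b]\le(1+2\theta)\ell^3$, a contradiction. □

## 4. Sharpness of the Parameter Bounds

Planar rotations are the usual test problems for splitting methods; see [13] for a recent example. Here we work in $\mathbb C^2$, which lets $B$ and $C$ be extremal at the same time. For $\ell<1$ and $\psi\in[0,1]$, define

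$$F(\psi)=\frac1{1+\ell^2}\Big((1-\kappa)(1+\psi\ell^2)-\frac{\kappa\ell^3}{1-\ell}\,\psi(1-\psi)\Big).$$

**Theorem 3.** *Let $\gamma_k\equiv\gamma>0$, $\lambda_k\equiv\lambda>0$ and $\alpha_k\equiv\alpha\in[0,1)$. Suppose that either*

(i) *$\mu<0$, or*

(ii) *$\ell<1$ and $\theta>F(\psi)$ for some $\psi\in[0,1]$.*

*Then there is a problem (1) in $\mathbb R^4$, with $A$, $B$ and $C$ linear, for which (5) has an unbounded trajectory. In case (i), $B$ can be taken skew.*

**Proof.** Identify $\mathbb R^4$ with $\mathbb C^2$, with $\langle x,y\rangle=\operatorname{Re}y^*x$ and $e_1=(1,0)^\top$.

*The operator $B$.* For $c\in[0,\ell]$ let

$$\gamma B=G=\begin{pmatrix}0&-c\\c&\ell-c^2/\ell\end{pmatrix}.$$

This matrix is monotone. Changing the sign of its first row gives a symmetric matrix with eigenvalues $\ell$ and $-c^2/\ell$, so $\|G\|=\ell$. Put

$$\omega=\det(Id-G)=1-\ell+\frac{c^2(1+\ell)}\ell,\qquad u^0=(Id-G)^{-1}e_1=\Big(1-\frac{c^2}\omega,\ \frac c\omega\Big)^{\!\top},$$

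and let
$$\Phi=u^0_1-\kappa\|u^0\|^2=(1-\kappa)u_1^0-\kappa\langle Gu^0,u^0\rangle.$$

In case (i), take $c=\ell$. Then $\Phi=(1-\kappa)/(1+\ell^2)$.

In case (ii), choose $c$ by continuity so that $c^2/\omega=(1-\psi)\ell^2/(1+\ell^2)$. The identity $\ell^2\omega-(1+\ell^2)c^2=(1-\ell)(\ell^2-c^2)$ gives $(\ell-c^2/\ell)/\omega=\ell\psi/(1-\ell)$. Hence $\Phi=F(\psi)$.

In both cases, $\theta>\Phi$.

*The trajectory.* For complex $\sigma\ne1$ close to $1$, put

$$g=-\lambda\frac{(1+\alpha)\sigma-\alpha}{(\sigma-1)(\sigma-\alpha)}=h\Big(\frac1{1-\sigma}+\frac{\alpha^2}{\sigma-\alpha}\Big),$$

$$u=\big((1-g^{-1})Id-G\big)^{-1}e_1,\qquad d=u-Gu=e_1+g^{-1}u,\qquad x=ge_1,\qquad w=x+u=gd .$$

Let $\sigma\to1$ along the unit circle. Then $|g|\to\infty$, $\operatorname{Re}g\to\theta$, and $u=u^0+O(1/|g|)$. Since $u^0$ is real, the quantity $\|w\|^2-\|x\|^2=2\operatorname{Re}(\bar gu_1)+\|u\|^2$ stays bounded. So $\|w\|-\|x\|\to0$, and

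$$\Gamma(\sigma):=\operatorname{Re}g\,\|d\|^2-\langle d,u\rangle+\kappa\|u\|^2-\kappa(\|w\|-\|x\|)^2\longrightarrow\theta-\Phi>0 .$$

By continuity, we can fix $\sigma$ with $|\sigma|>1$, $\Gamma(\sigma)>0$ and $x,w\ne0$.

*The operators $C$ and $A$.* Choose a unitary matrix $Q$ with $Qw=(\|w\|/\|x\|)x$. Then $C=(Id-Q)/(2\beta)$ is $\beta$-cocoercive. Let $a=d-Gx-\gamma Cw$. Since $\langle Gx,x\rangle=0$,

$$\langle a,x\rangle=\langle d,w-u\rangle+2\kappa\big(\|w\|\|x\|-\langle w,x\rangle\big)=\Gamma(\sigma)>0.$$

Therefore the matrix

$$\gamma A=\frac{ax^*-xa^*}{\|x\|^2}+(a^*x)\frac{xx^*}{\|x\|^4}$$

is monotone, and it maps $x$ to $a$. The origin solves (1).

By construction, $x=J_{\gamma A}(w-\gamma(B+C)w)$ and $x+\gamma(Bw-Bx)=w-d$. The vector $z=\sigma w/((1+\alpha)\sigma-\alpha)$ satisfies $w-\lambda d=\sigma z$. All three operators are complex linear, so $z_k=\sigma^kz$ is a trajectory of (5), with $w_k=\sigma^kw$. It is unbounded. □

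**Corollary 1.** *Let $\alpha\in[0,1)$. Consider either all problems (1), with $\gamma\le\chi$, or all problems (1) with $B$ linear, with $\gamma\le\hat\chi$. Under (6), the method converges weakly to a solution on the whole class if $\lambda<\Lambda$. If $\lambda>\Lambda$, the method with constant parameters diverges on some problem of the class.*

**Proof.** Combine Theorem 1, Remark 1, Theorem 2(i) and Theorem 3(i). □

Call $\gamma$ *admissible* for $(\beta,L)$ if there are constants $\alpha\in[0,1)$ and $\lambda>0$ such that (5), with $\gamma_k\equiv\gamma$, converges weakly to a solution for every problem (1) and all initial points. Let $\gamma^*$ be the supremum of the admissible step sizes, and put $\bar\gamma=\min\{4\beta,1/L\}$.

**Corollary 2.** *For all $\beta,L>0$ we have $\hat\chi<\gamma^*<\bar\gamma$. For $\gamma\in(0,\bar\gamma)$, put*

$$\Psi(\gamma)=\frac{(1-\kappa)(1-\ell)}{\kappa\ell^3}.$$

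*Then $\gamma$ is admissible if $\Psi(\gamma)>4K^2$, and it is not admissible if $\Psi(\gamma)\le1/6$. Consequently,*

$$1-\frac{\gamma^*}{4\beta}\asymp(\beta L)^3\qquad\text{as }\beta L\to0.$$

**Proof.** Theorem 1 gives $\gamma^*>\hat\chi$ and shows that every $\gamma\le\hat\chi$ is admissible.

Suppose that $\Psi>4K^2$ and $\kappa+\ell>1$. Then $\Psi<\ell^{-2}$, so $\ell<1/(2K)$ and $\kappa>1/2$. The minimum defining $\delta_0$ is therefore attained at its second entry, and
$$(1-\delta_0)\ell\le\frac{2K\ell^3}{(1-\ell)^2}<2K^2\ell^3<1-\kappa.$$
Thus (20) holds and $\gamma$ is admissible.

If $\Psi\le1/6$, then $F(1/2)\le0$. If $\gamma\ge4\beta$, then $\mu<0$. In both cases Theorem 3 applies for all $\alpha$ and $\lambda$. If $\gamma\ge1/L$, take $A=C=0$ and $B=Id/\gamma$. Every constant sequence is then a trajectory, although $0$ is the only solution.

The function $\Psi$ decreases continuously from $+\infty$ to $0$ on $(0,\bar\gamma)$. Hence $\gamma^*<\bar\gamma$ and $1/6\le\Psi(\gamma^*)\le4K^2$. The last claim follows because $\ell=4\beta L\kappa$. □

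**Remark 2.** The range $\gamma\le\hat\chi$ in Theorem 2(i) cannot be enlarged. For $\hat\chi<\gamma<\bar\gamma$ we have $F'(0)<0$, so Theorem 3(ii) gives linear problems that diverge although $\mu>0$.

**Remark 3.** Table 1 compares the bounds when $4\beta L=1$, so that $\kappa=\ell$. The constant $K$ has not been optimized, and in this case $\delta<10^{-4}$, so the gain from Theorem 1 is numerically very small. The gain for linear $B$ is substantial. For example, at $\gamma=\hat\chi$ and $\alpha=0$ the earlier bounds allow no $\lambda>0$, whereas the exact threshold is $\Lambda=0.8$.

**Table 1.** Step-size bounds for $4\beta L=1$.

| Result | Operator $B$ | Convergence for small $\lambda$ |
|---|---|---|
| [2], [7], [8, Theorem 3.6] | general | $\gamma L<0.414\ldots$ |
| [3] | general | $\gamma L<0.5$ |
| Theorem 1 | general | up to and slightly beyond $\gamma L=0.5$ |
| Theorem 2(ii) | linear | $\gamma L<0.682\ldots$ |
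| Theorem 3, with $\psi=4/9$ in (ii) | linear | can fail for every $\gamma L\ge0.75$ |

## 5. Composite Monotone Inclusion Problem

Let $\mathcal G$ be a real Hilbert space, let $B_0:\mathcal G\to2^{\mathcal G}$ be maximal monotone, and let $T:\mathcal H\to\mathcal G$ be bounded, linear and nonzero. With $A$ and $C$ as before, suppose that

$$0\in Ax+T^*B_0Tx+Cx \tag{23}$$

has a solution. Following [14] and [7, Section 4], define on $\mathcal H\oplus\mathcal G$

$$\mathbf A(x,y)=Ax\times B_0^{-1}y,\qquad\mathbf B(x,y)=(T^*y,-Tx),\qquad\mathbf C(x,y)=(Cx,0).$$

**Corollary 3.** *Assume (6), $\gamma<4\beta$, and (2) with $L=\|T\|$. Apply (5) to $(\mathbf A,\mathbf B,\mathbf C)$. Then the $\mathcal H$-components of the iterates $z_k$ converge weakly to a solution of (23).*

**Proof.** The operator $\mathbf A$ is maximal monotone, $\mathbf B$ is skew with norm $\|T\|$, and $\mathbf C$ is $\beta$-cocoercive. A point $x$ solves (23) exactly when some pair $(x,y)$ is a zero of their sum. Apply Theorem 2(iii). □

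This replaces the restriction $\gamma<\chi$ of [7, Corollary 1] by $\gamma<4\beta$. In the non-inertial case, it is known that a skew operator need not restrict the step size [3,15].

## 6. Conclusions

With enough under-relaxation, RIFBHF converges for step sizes beyond $4\beta/(1+4\beta L)$, under the original assumptions on the operators. As $\beta L\to0$, the relative loss in step size caused by the Lipschitz operator is of exact order $(\beta L)^3$. The bound $\Lambda$ is the exact relaxation threshold for $\gamma\le\chi$, and for $\gamma\le\hat\chi$ when $B$ is linear.

Three questions are not settled here: the exact value of $\gamma^*$, the exact relaxation threshold for nonlinear $B$ when $\gamma>\chi$, and the boundary case $\lambda=\Lambda$.
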